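\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage[toc,page,titletoc]{appendix}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\providecommand{\keywords}[1]{{\small\textbf{\textit{Keywords}} #1}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\qed}{\hfill$\square$}

\title{A randomized z-score with exponentially small size error for testing equality of entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A change in Shannon entropy is commonly tested with a z-score. The normal law of this score is an approximation, and for a fixed alphabet it fails at maximal entropy, which is the benchmark in studies of market efficiency. We construct a randomized z-score without this defect. Take two independent i.i.d.\ samples of size $n$ from distributions $p,q$ on $M$ letters with equal entropies. The total variation distance between our score and the standard normal law is at most $C\sum_j(e^{-\nu p_j}+e^{-\nu q_j})+2e^{-\delta^2n}$. Here $C$ is an absolute constant, $\delta\in[1/n,1/4]$ is chosen by the user, and $\nu=(1-3\delta)n$. If all expected counts are at least $2\ln M$ and large compared with $\delta^{-2}$, the score has the same normal limit under local alternatives as an ideal z-score from $\nu$ observations, provided $M\to\infty$ or the distributions are not too close to uniform. Close to the uniform distribution it attains the optimal detection rate $\sqrt M/n$. For Markov sources of fixed order with transition probabilities bounded away from zero, we obtain the error $Ce^{-c\delta^3n}$ for every analytic hypothesis, uniformly over its regular and singular points. This covers entropy rates and entropies of overlapping blocks. For $M\ge3$, we prove that a test of equal entropies with no size error has no power.
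\end{abstract}
\keywords{Shannon entropy, similar tests, singular hypotheses, Stein's method, Markov sources}

\section{Introduction}

Comparing two entropies is a routine task in ecology, physiology and finance. The standard tool, which goes back at least to Hutcheson \cite{Hutcheson}, is the difference of two estimates divided by an estimate of its standard deviation. Shternshis and Mazzarisi \cite{SM} apply such a score to adjacent windows of price returns, and read a significant fall in entropy as a loss of market efficiency. They estimate the variance with a bias of order $n^{-4}$, refining results of Basharin \cite{Basharin}, Harris \cite{Harris} and Ricci et al.\ \cite{Ricci}.

A precise variance does not determine the distribution of the score. The null hypothesis $H(p)=H(q)$ leaves $p$ and $q$ unknown and allows them to differ, so neither a simulation at one distribution nor a permutation of the data gives an exact calibration. In \cite{SM} the critical value is simulated at the uniform distribution and then used for all other distributions.

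Here we ask how accurately this test can be calibrated without losing its power. Existing approximations have errors of polynomial order. Yu and Miao \cite{YuMiao} prove Berry--Esseen bounds for entropy estimators at nonuniform distributions. Prepivoting \cite{Beran} gains further powers of $n$ in regular problems. Romano and Wolf \cite{RomanoWolf} combine finite-sample validity with asymptotic efficiency for a bounded mean, but their procedure is conservative.

We obtain an error that is \textit{exponentially small in the expected counts}. For independent letters, the bound holds for every sample size and every finite alphabet, with an absolute constant. Its main term is the expected number of letters missing from the sample, the quantity that \cite{SM} uses to set the shortest admissible window. When all letters are expected often enough, the asymptotic cost is the fraction $3\delta$ of the data that is set aside. For Markov sources of fixed order with transition probabilities bounded below, the method applies to every analytic function of the transition probabilities. To our knowledge, no earlier test of equal entropies combines an exponentially small size error with nearly optimal local power, even for three letters.

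The method uses Stein's idea \cite{Stein,Chen} as a construction. We find a difference operator $L$, free of unknown parameters, such that $\E Lf$ is almost exactly $\nu(H(q)-H(p))\E f$ for every bounded function $f$ of the counts. Thus $Lf$ has mean almost zero on the whole null hypothesis. On functions of the z-score, $L$ is close to the Stein operator of the normal law. The difference between the two operators is usually bounded and reported as an error. Here it can be computed from the data, so we subtract it from the conditional density of a randomized p-value. The main work is to show that this density stays nonnegative.

Generating similar tests by differential operators is due to Wijsman \cite{Wijsman} and Linnik \cite{Linnik}, who treat continuous exponential families. McCormack and Hoff \cite{MH} study unbiased multinomial tests through their polynomial power functions. The digamma estimator that we use is due to Grassberger \cite{Grassberger}. What we add is an operator for a transcendental constraint on discrete data, and a positivity estimate that is uniform in the alphabet and at singular points.

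\subsubsection*{The case of maximal entropy}
The gradient of the entropy vanishes at the uniform distribution, and the estimator then has a $\chi^2$ limit \cite{Zubkov}. The null hypothesis is singular there, and Wald statistics have nonstandard limits at such points \cite{DrtonXiao}. This case matters for \cite{SM}, since it describes an efficient market. Extra noise restores asymptotic normality in degenerate problems \cite{SW}, but noise that dominates the degenerate fluctuations also hides the smallest detectable differences. Exactly similar tests are known for the singular hypothesis of no mediation in a Gaussian model \cite{vG}. Our size bounds require no separation from the singular point, and the optimal order of detectable differences near it is retained.

\subsubsection*{Structure of the paper}
Section \ref{sec:method} defines the score and states its null distribution. Section \ref{sec:power} gives its power and shows that some size error is unavoidable. Section \ref{sec:markov} treats dependent data, and Section \ref{sec:concl} discusses limitations. All proofs are in the appendices.

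\section{Methodology}\label{sec:method}

\subsection{Shannon entropy}
For a distribution $p$ on $M\ge2$ letters, put
\[
H(p)=-\sum_jp_j\ln p_j,\qquad V(p)=\sum_jp_j\ln^2p_j-H(p)^2 .
\]
We observe two independent samples, each of $n$ independent letters, with distributions $p$ and $q$. A letter may stand for a block of symbols, as in the variance formulas of \cite{SM}. The null hypothesis is $\Delta=0$, where $\Delta=H(q)-H(p)$.

We write $\Phi,\varphi$ for the standard normal distribution function and density, $\Psi$ for the digamma function, and $\nabla f(x)=f(x)-f(x-1)$. Positive constants $C,c$ may change from line to line. They are absolute, except in Theorem \ref{thm:markov} and its proof.

Fix $\delta\in[1/n,1/4]$ and put $\nu=(1-3\delta)n$. The first $\lfloor\delta n\rfloor$ letters of each sample form a \textit{pilot}. Let $\hat H_1,\hat H_2$ be the entropies of their empirical distributions. From the rest of each sample we read an independent Poisson number of letters, with mean $\nu$. If the data run out, we return an independent standard normal score.

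With unlimited data this gives $2M$ independent Poisson counts $N=(N_j)$, whose means $\lambda_j$ are the numbers $\nu p_i$ and $\nu q_i$. For a cell $j$ of the first sample put $c_j=1$ and $\kappa_j=\nu e^{-\hat H_1}$. For a cell of the second put $c_j=-1$ and $\kappa_j=\nu e^{-\hat H_2}$. Whatever the pilot is,
\begin{equation}\label{eq:target}
\nu\Delta=\nu(\hat H_2-\hat H_1)+\sum_jc_j\lambda_j\Big(\ln\frac{\lambda_j}{\kappa_j}-1\Big).
\end{equation}

\subsection{The estimator and its variance}
Fix a smooth even function $\chi$ that equals $1$ on $[-2\pi/3,2\pi/3]$ and has compact support in $(-\pi,\pi)$. Define $\gamma_l$, $l\in\mathbb Z$, by
\[
\sum_l\gamma_lz^l=\chi(\omega)\,\frac{z(z-1-\ii\omega)}{(z-1)^2},\qquad z=e^{\ii\omega},\quad|\omega|\le\pi .
\]
The $\gamma_l$ are real, sum to $1/2$, and decay faster than every power of $|l|$. For $x\in\mathbb Z$ and $\kappa>0$, let $x_+=\max(x,0)$, $\bar x=\max(x,1)$, and
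\begin{equation}\label{eq:cell}
\begin{split}
a(x)&=\Psi(\bar x)-\ln\kappa,\qquad b(x)=x_+(a(x)-1),\\
L_\kappa f(x)&=b(x)f(x)-x_+a(x)\nabla f(x)+x_+\sum_l\gamma_l\nabla^2f(x+l),\\
s(x)&=b(x)^2-L_\kappa b(x),\qquad r(x)=\big(1+\bar xa(x)^2\big)\sqrt{1+a(x)^2}.
\end{split}
\end{equation}
A subscript $j$ means that $\kappa=\kappa_j$, and $L_j$ acts on the $j$-th coordinate. Set
\begin{equation}\label{eq:BSR}
\begin{split}
L&=\nu(\hat H_2-\hat H_1)+\sum_jc_jL_j,\qquad
B=\nu(\hat H_2-\hat H_1)+\sum_jc_jb_j(N_j),\\
S&=\sum_js_j(N_j),\qquad R=\sum_jr_j(N_j).
\end{split}
\end{equation}
The statistic $B$ estimates $\nu\Delta$, $S$ estimates the variance of $B$, and $R$ plays the part of a third moment. So $B/\sqrt S$ is an ordinary z-score, and $R/S^{3/2}$ indicates how far it can be trusted.

\subsection{Hypothesis testing}
Fix a smooth nondecreasing function $\vartheta$ with $\vartheta(t)=t$ for $t\le1/2$ and $\vartheta(t)=1$ for $t\ge1$. Let $\Lambda\ge1$ be a constant. For $S>0$ and $u\in[0,1]$, put
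\begin{equation}\label{eq:F}
\begin{split}
w&=\frac B{\sqrt S},\qquad\eta=\frac{R^{1/3}}{\sqrt S},\qquad\tau=\vartheta\big((\Lambda\eta)^{1/4}\big),\\
F_u(B,S,R)&=\frac{2}{\sqrt S\,\varphi(w)}\sum_{l\ge1}(1-\tau)^l\,\frac{\sin(\pi lu)\sin(\pi l\Phi(w))}{(\pi l)^2}.
\end{split}
\end{equation}
For $S\le0$, put $\tau=1$ and $F_u=0$. Let $f_u=\partial_uF_u$. Through $(B,S,R)$, we also regard $F_u$ and $f_u$ as functions of the counts.

\begin{definition}\label{def:Z}
Given the data, draw $U\in[0,1]$ from the density $u\mapsto1-Lf_u(N)$. The corrected z-score is $Z=\Phi^{-1}(U)$.
\end{definition}

\begin{theorem}[Distribution of the score]\label{thm:size}
There are absolute constants $\Lambda$ and $C$ such that Definition \ref{def:Z} gives a probability density for all possible data, and the following holds for all $n,M,\delta,p,q$. Put
\[
\varepsilon=C\sum_{j:p_j>0}e^{-\nu p_j}+C\sum_{j:q_j>0}e^{-\nu q_j}+2e^{-\delta^2n}.
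\]
If $\Delta=0$, the total variation distance between the law of $Z$ and $\mathcal N(0,1)$ is at most $\varepsilon$. Moreover, for every real $z$,
\begin{equation}\label{eq:order}
\Prob(Z\le z)\le\Phi(z)+\varepsilon\ \text{ if }\Delta\ge0,\qquad
\Prob(Z\le z)\ge\Phi(z)-\varepsilon\ \text{ if }\Delta\le0 .
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:size} and rests on the propositions of Appendix \ref{app:props}. By Theorem \ref{thm:size}, normal quantiles give size $\alpha\pm\varepsilon$ at every level $\alpha$. By Eq.~\ref{eq:order}, the one-sided test for a fall in entropy is also unbiased up to $\varepsilon$. For fixed $p,q,\delta$, the error decays exponentially in $n$.

\begin{remark}
Subtracting $\nu\Delta_0$ from $L$ and $B$ gives Theorem \ref{thm:size} with $\Delta-\Delta_0$ in place of $\Delta$, by the same proof. Inverting these tests gives confidence sets for $\Delta$ with coverage $1-\alpha\pm\varepsilon$. They need not be intervals.
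\end{remark}

\section{Power and size of the test}\label{sec:power}

\subsection{Power}
A normal variable drawn independently of the data also satisfies the bounds of Theorem \ref{thm:size}. That theorem is of interest because of the next one. Put
\[
\sigma^2=\nu\big(V(p)+V(q)\big)+M .
\]
Up to replacing $M-1$ by $M$, the ratio $\sigma^2/\nu^2$ is the variance of the difference of two entropy estimates given by the first two terms of the expansion in \cite{SM}.

\begin{theorem}[Power of the score]\label{thm:power}
Let $M,p,q,\delta$ depend on $n$, and let $\lambda_*=\nu\min_j\min(p_j,q_j)$. Assume that $\lambda_*\ge2\ln M$ and $\delta^2\lambda_*\to\infty$.
\begin{enumerate}
\item[(a)] If $\sigma\to\infty$ and $\nu\Delta/\sigma\to\mu\in\mathbb R$, then $Z$ converges in law to $\mathcal N(\mu,1)$.
\item[(b)] If $\nu|\Delta|/\sigma\to\infty$, then $\mathrm{sign}(\Delta)Z\to\infty$ in probability.
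\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:power}. We compare the result with known limits in two regimes.

First, take a fixed null pair of positive nonuniform distributions, and alternatives at distance $O(n^{-1/2})$. The shift in (a) is the limit of $\sqrt\nu\Delta/\sqrt{V(p)+V(q)}$. The asymptotic power envelope for one-sided tests is given by the same shift with $n$ in place of $\nu$ \cite[Section 15.2]{vdV}. So the efficiency is $1-3\delta$ for fixed $\delta$. The choice $\delta=1/\ln n$ gives full efficiency, with size error $O(e^{-n/\ln^2n})$.

Second, let $p$ be uniform and $1/2\le Mq_j\le2$ for all $j$. Then $V(q)\le\sum_jq_j\ln^2(Mq_j)\le C|\Delta|$, so (b) applies as soon as $n|\Delta|/\sqrt M\to\infty$. This order is optimal by the construction of Paninski \cite{Paninski}. For even $M$, give paired letters the probabilities $(1\pm t)/M$ with independent random signs. Then $|\Delta|\ge t^2/2$, while the $\chi^2$ divergence of the resulting sample from a uniform sample is at most $e^{n^2t^4/M}-1$. For odd $M$, leave one letter unchanged.

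\subsection{The size cannot be exact}
\begin{theorem}[Absence of exact tests]\label{thm:no}
Let $M\ge3$ and fix $n$. Suppose that a test, possibly randomized, rejects with probability $\alpha$ for all positive $p,q$ with $H(p)=H(q)$. Then it rejects with probability $\alpha$ for all $p,q$.
\end{theorem}
The proof is in Appendix \ref{app:no}.

\section{Application: overlapping blocks and Markov sources}\label{sec:markov}

Overlapping blocks of a time series are dependent, so Theorem \ref{thm:size} does not apply to them. We now observe $n$ transitions from each of two independent Markov chains of order $d$ on a finite alphabet $A$. The initial states are arbitrary.

Let $s$ range over the contexts of both chains, that is, over two copies of $A^d$. Write $\theta=(\theta_{sa})$ for the transition probabilities and $\pi_s(\theta)$ for the stationary probability of $s$ in its own chain. Let $\Theta$ be the set of parameters with all $\theta_{sa}>0$. For $0<\beta\le1/|A|$, let $\Theta_\beta$ be the subset with all $\theta_{sa}\ge\beta$.

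Let $g:\Theta\to\mathbb R$ be real analytic. Examples are the difference of the entropy rates and, for any fixed $k$, the difference of the entropies of the stationary $k$-blocks. The latter is the quantity tested in \cite{SM}. Extend $g$ to a function $G$ of all positive arrays by normalizing each row. The variance given by the delta method is
\[
V_g(\theta)=\sum_{s,a}\frac{\theta_{sa}}{\pi_s(\theta)}\big(\partial_{sa}G(\theta)\big)^2 .
\]
We do not assume that it is positive.

\begin{theorem}[Analytic hypotheses]\label{thm:markov}
Fix $A,d,\beta$ and $g$. There are constants $C,c>0$ and, for every $n$ and $\delta\in[1/n,1/4]$, a randomized score $Z$ with the following properties.
\begin{enumerate}
\item[(a)] For every $\theta\in\Theta_\beta$, the total variation bound and Eq.~\ref{eq:order} of Theorem \ref{thm:size} hold with $g(\theta)$ in place of $\Delta$ and $\varepsilon=Ce^{-c\delta^3n}$.
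\item[(b)] Let $\theta\in\Theta_\beta$ and $\delta$ depend on $n$, with $\delta^3n\to\infty$. If $\nu V_g\to\infty$ and $\sqrt\nu\,g/\sqrt{V_g}\to\mu\in\mathbb R$, then $Z$ converges in law to $\mathcal N(\mu,1)$. If $\nu|g|/(1+\sqrt{\nu V_g})\to\infty$, then $\mathrm{sign}(g)Z\to\infty$ in probability.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:markov}. The score is again given by Definition \ref{def:Z}, with a different choice of $L,B,S,R$.

\section{Conclusions and discussion}\label{sec:concl}

Equality of two entropies can be tested with normal quantiles, up to an error that is exponentially small in the expected counts. This holds for independent letters on any finite alphabet, and for Markov sources of fixed order with transition probabilities bounded below. Maximal entropy needs no separate calibration.

The results have limitations. The score is randomized, and the correction uses much randomness unless $\Lambda\eta$ is small. We have not optimized the constants or run simulations, so we make no claim about power at a particular sample size. The constants of Theorem \ref{thm:markov} depend on the order of the chain. Finally, Theorem \ref{thm:no} shows that the size error cannot vanish, but it does not show that our exponents are the best possible.

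\begin{appendices}

\section{List of propositions}\label{app:props}

We use the following consequence of the Cauchy--Schwarz inequality and Parseval's identity. If $\hat\mu(\omega)=\sum_x\mu_xe^{\ii x\omega}$ is continuously differentiable, then
\begin{equation}\label{eq:wiener}
\sum_x|\mu_x|\le C\big(\sup|\hat\mu|+\sup|\hat\mu'|\big).
\end{equation}

\begin{proposition}\label{prop:poisson}
Let $N$ be Poisson with mean $\lambda>0$. For every $\kappa>0$ and every bounded $f$ on $\mathbb Z$,
\[
\Big|\E L_\kappa f(N)-\lambda\Big(\ln\frac\lambda\kappa-1\Big)\E f(N)\Big|\le Ce^{-\lambda}\|f\|_\infty .
\]
\end{proposition}

Proof: The expression inside the absolute value equals $\sum_x\mu_xf(x)$ for a rapidly decreasing real sequence $\mu$. To find $\hat\mu$, take $f(x)=z^x$ with $z=e^{\ii\omega}$, $|\omega|<\pi$. For $x\ge0$, Eq.~\ref{eq:cell} gives
\[
L_\kappa f(x)=xz^{x-1}\big[a(x)-1-\ii\omega-(1-\chi(\omega))(z-1-\ii\omega)\big].
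\]
The classical exponential generating function of the harmonic numbers can be written as
\[
\sum_{x\ge0}\Psi(x+1)\frac{\zeta^x}{x!}=e^\zeta\ln\zeta+\int_0^\infty\frac{e^{-t}}{t+\zeta}\,dt,\qquad|\arg\zeta|<\pi .
\]
Taking $\zeta=\lambda z$, we get
\[
e^{\lambda}\hat\mu(\omega)=\int_0^\infty\frac{\lambda e^{-\lambda y}}{y+z}\,dy-\lambda e^{\lambda z}(1-\chi(\omega))(z-1-\ii\omega).
\]
By conjugation it is enough to consider $0\le\omega<\pi$. Rotate the path of integration to the ray $\arg y=\pi/4$. No pole is crossed, and $|y+z|\ge1/\sqrt2$ on this ray. Hence the integral and its derivative in $\omega$ are bounded by an absolute constant. The second term vanishes unless $\mathrm{Re}\,z\le-1/2$, so this term and its derivative are at most $C\lambda(1+\lambda)e^{-\lambda/2}\le C$ in modulus. Now apply Eq.~\ref{eq:wiener}. \qed

\medskip
For two points $X=(B,S,R)$ and $X'=(B',S',R')$ of $\mathbb R^2\times(0,\infty)$, define
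\[
m(X,X')=\max\Big\{\frac{|B'-B|}{R^{1/3}},\ \frac{|S'-S|}{R^{2/3}},\ \frac{|R'-R|}{\min(R,R')}\Big\}.
\]

\begin{proposition}\label{prop:F}
The functions of Eq.~\ref{eq:F} have the following properties, with $C$ independent of $\Lambda\ge1$ and $u$.
\begin{enumerate}
\item[(i)] $F_u\ge0$ and $F_0=F_1=0$.
\item[(ii)] $k(u)=1-Bf_u+S\partial_Bf_u$ is a probability density on $[0,1]$, and $k\ge\tau/2$. If $S>0$, then $\int|u-\Phi(w)|k(u)\,du\le\sqrt\tau$.
\item[(iii)] For $i_1+i_2+i_3\le2$,
\[
|\partial_B^{i_1}\partial_S^{i_2}\partial_R^{i_3}f_u|\le\frac{C\tau}\Lambda R^{-(1+i_1+2i_2+3i_3)/3},\qquad
|B\partial_Bf_u|\le\frac{C\tau}\Lambda R^{-1/3}.
\]
\item[(iv)] With $\tau$ and $R$ evaluated at $X$,
\[
|f_u(X')-f_u(X)-\mathrm{grad}f_u(X)\cdot(X'-X)|\le\frac{C\tau}\Lambda R^{-1/3}m(X,X')^2 .
\]
\end{enumerate}
\end{proposition}

Proof: The function $F_u$ vanishes when $S\le\Lambda^2R^{2/3}$. It is therefore smooth on $\mathbb R^2\times(0,\infty)$, and (i)--(iii) are trivial for $S\le0$. Let $S>0$, $\rho=1-\tau$ and $v=\Phi(w)$. We use the Poisson kernel
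\[
P(x)=1+2\sum_{l\ge1}\rho^l\cos lx=\frac{1-\rho^2}{1-2\rho\cos x+\rho^2}\ge\frac\tau2 .
\]

(i) As a function of $v\in[0,1]$, the series in Eq.~\ref{eq:F} vanishes at both ends. Its second derivative is $-[P(\pi(u-v))-P(\pi(u+v))]/4$, which is nonpositive because $\cos\pi(u-v)\ge\cos\pi(u+v)$. So the series is nonnegative.

(ii) Put $y_l(w)=\sin(\pi l\Phi(w))/(\pi l\varphi(w))$. Then
\[
f_u=S^{-1/2}Y,\qquad Y=2\sum_{l\ge1}\rho^l\cos(\pi lu)\,y_l(w).
\]
Since $y_l'-wy_l=\cos(\pi l\Phi(w))$, we find $k(u)=[P(\pi(u-v))+P(\pi(u+v))]/2$. This is the density of $v+\xi/\pi$ reflected into $[0,1]$, where $\xi$ has density $P/2\pi$ on $[-\pi,\pi]$. Finally, $\E(\xi/\pi)^2\le\E(1-\cos\xi)/2=\tau/2$.

(iii) For $w\ge0$, with $\mathrm{sinc}\,x=\sin x/x$,
\[
y_l(w)=\pm\,\mathrm{sinc}\big(\pi l(1-\Phi(w))\big)\int_0^\infty e^{-wt-t^2/2}\,dt ,
\]
and $y_l$ is even or odd. Hence $|y_l^{(i)}(w)|\le Cl^i(1+|w|)^{-1-i}$ for $i\le2$. Also $|(\eta\partial_\eta)^j\tau|\le C\tau$ for $j\le2$, and $\sum_ll^i\tau^j|\partial_\tau^j(1-\tau)^l|\le C\tau^{-1-i}$. Regarding $Y$ as a function of $(w,\eta)$, we obtain
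\[
|\partial_w^i(\eta\partial_\eta)^jY|\le C\tau^{-3}(1+|w|)^{-1-i},\qquad i+j\le2 .
\]
On functions of $(w,\eta)$ we have $\sqrt S\partial_B=\partial_w$, $S\partial_S=-(w\partial_w+\eta\partial_\eta)/2$ and $R\partial_R=\eta\partial_\eta/3$. The two left sides in (iii) are thus at most $C\tau^{-3}S^{-(1+i_1+2i_2)/2}R^{-i_3}$ and $C\tau^{-3}S^{-1/2}$. On the support of $f_u$ we have $\Lambda\eta\le1$, so $S\ge R^{2/3}$ and $\tau^4\ge\Lambda\eta/16$. This gives $\tau^{-3}S^{-1/2}\le16(\tau/\Lambda)R^{-1/3}$, and (iii) follows.

(iv) Write $m=m(X,X')$. The ratio $R'/R$ lies between $(1+m)^{-1}$ and $1+m$. Up to a factor of $2$, $\tau$ equals $(\Lambda^2/T)^{1/8}$, where $T=\max(SR^{-2/3},\Lambda^2)$. Since $T\le m+(1+m)T'\le2(1+m)T'$, we get $\tau'\le C(1+m)^{1/8}\tau$. The same bounds hold at every point of the segment from $X$ to $X'$. If $m\le1$, use Taylor's formula and (iii). If $m>1$, bound each of the three terms separately by (iii). \qed

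\medskip
The next proposition isolates what the construction needs. Let $J$ be a finite set and $\Omega\subset\mathbb Z^J$. Let
\[
Lf(x)=\sum_{y\in\mathbb Z^J}\ell(x,y)f(x+y),\qquad\sum_y|\ell(x,y)|<\infty,
\]
for $x\in\Omega$, and let $Lf=0$ outside $\Omega$. Let $X=(B,S,R)$ map $\mathbb Z^J$ to $\mathbb R^2\times[1,\infty)$. Write $L^\circ f=Lf-f\cdot L1$. We call $(L,X)$ \textit{$K$-admissible}, for $K\ge1$, if at every $x\in\Omega$
\begin{equation}\label{eq:adm1}
\begin{aligned}
|L1-B|&\le KR^{1/3},&|L^\circ B+S|&\le K(R^{2/3}+R^{1/3}|B|),\\
|L^\circ S|&\le KR,&|L^\circ R|&\le KR^{4/3},
\end{aligned}
\end{equation}
and
\begin{equation}\label{eq:adm2}
\sum_y|\ell(x,y)|\,m\big(X(x),X(x+y)\big)^2\le KR^{1/3}.
\end{equation}

\begin{proposition}\label{prop:main}
Let $(L,X)$ be $K$-admissible and $\Lambda=C_0K$, where $C_0$ is a large absolute constant.
\begin{enumerate}
\item[(i)] For every $x$, the function $u\mapsto1-Lf_u(x)$ is a probability density on $[0,1]$. If $x\in\Omega$ and $S>0$, a draw $U$ from it satisfies $\E|U-\Phi(w)|\le2\sqrt\tau$.
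\item[(ii)] Let $N$ be a random element of $\mathbb Z^J$ and $\Gamma$ a real number such that $|\E Lf(N)-\Gamma\E f(N)|\le\varepsilon\|f\|_\infty$ for all bounded $f$. Then the score of Definition \ref{def:Z} satisfies the total variation bound and Eq.~\ref{eq:order} of Theorem \ref{thm:size}, with this $\varepsilon$ and with $\Gamma$ in place of $\Delta$.
\end{enumerate}
\end{proposition}

Proof: Outside $\Omega$ the density is uniform. At $x\in\Omega$, expanding $f_u$ around $X(x)$ gives
\[
Lf_u=f_u\,L1+\partial_Bf_u\,L^\circ B+\partial_Sf_u\,L^\circ S+\partial_Rf_u\,L^\circ R+O(K\tau/\Lambda),
\]
by Proposition \ref{prop:F}(iv) and Eq.~\ref{eq:adm2}. By Proposition \ref{prop:F}(iii) and Eq.~\ref{eq:adm1}, the right side is $Bf_u-S\partial_Bf_u+O(K\tau/\Lambda)$. The implied constants are absolute. For large $C_0$ we therefore have
\[
|1-Lf_u-k(u)|\le\tau/2\quad\text{on }\Omega,\qquad|f_u|\le1\quad\text{everywhere}.
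\]
Since $k\ge\tau/2$, the function $1-Lf_u$ is nonnegative. Its integral is $1-L(F_1-F_0)=1$. Proposition \ref{prop:F}(ii) gives $\E|U-\Phi(w)|\le\sqrt\tau+\tau/2$, which proves (i).

For a Borel set $I\subset[0,1]$ of Lebesgue measure $|I|$, put $f=\int_If_u\,du$. Then $\|f\|_\infty\le1$ and $\Prob(U\in I)=|I|-\E Lf(N)$. Hence
\[
\big|\Prob(U\in I)-|I|+\Gamma\E f(N)\big|\le\varepsilon .
\]
For $\Gamma=0$ this is the total variation bound. For $I=[0,u]$ we have $f=F_u\ge0$, which gives Eq.~\ref{eq:order}. \qed

\section{Proof of Theorem \ref{thm:size}}\label{app:size}

We condition on the pilot and show that the system in Eq.~\ref{eq:BSR} is $K$-admissible for an absolute $K$. Here $\Omega$ is the set of all vectors of nonnegative counts.

\textit{One cell.} Put $t=\sqrt{1+a^2}$ and $v=\sqrt{a^2+1/\bar x}$. Then
\begin{equation}\label{eq:tv}
r=\bar xv^2t,\qquad t^3\le r,\qquad|a|\le v\le t,\qquad1/\bar x\le\min(v,v^2).
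\end{equation}
When $x$ is replaced by $x+l$, the value of $\bar x$ changes by a factor of at most $1+|l|$, and $a$ changes by at most $|l|(1+|l|)/\bar x$. So each of $t,v,r$ changes by a factor of at most $C(1+|l|)^C$. We refer to this as \textit{slow variation}.

From $\Psi(x)-\Psi(x-1)=1/(x-1)$ we get $\nabla b(x)=a(x)$ for $x\ge2$. Also $\nabla b(1)=a(1)-1$, and $\nabla b(x)=0$ for $x\le0$. Thus $\nabla^2b(x)=1/(x-1)$ for $x\ge3$, and $|\nabla^2b|\le Ct$ everywhere.

For $x\ge6$ and $|l|\le x/2$, we have $x\nabla^2b(x+l)=1+O((1+|l|)/x)$. The terms with $|l|>x/2$ contribute $O(t/x)$ to $x\sum_l\gamma_l\nabla^2b(x+l)$, by slow variation and the decay of $\gamma_l$. For $1\le x\le5$ the whole sum is $O(t)$, and $s(x)=0$ for $x\le0$. Since $\sum_l\gamma_l=1/2$, it follows that
\begin{equation}\label{eq:s}
s(x)=x_+a(x)^2-\tfrac12+O(t/\bar x),\qquad x\in\mathbb Z .
\end{equation}

We claim that on all of $\mathbb Z$
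\begin{equation}\label{eq:diff}
\begin{gathered}
|\nabla b|\le Cv,\qquad|\nabla s|\le Cvt,\qquad|\nabla r|\le Cvt^2,\\
|\nabla^2s|\le Cv^2t,\qquad|\nabla^2r|\le Cv^2t^2 .
\end{gathered}
\end{equation}
The first bound follows from the formulas for $\nabla b$. For real $x\ge1$ we have $a',t'=O(1/x)$ and $a'',t''=O(1/x^2)$. Hence
\[
(xa^2)'=O(vt),\qquad(xa^2)''=O(t/x),\qquad r'=O(vt^2),\qquad r''=O(t^2/x).
\]
The remainder in Eq.~\ref{eq:s} has first and second differences of order $t/\bar x$. With Eq.~\ref{eq:tv} this proves the claim for $x\ge3$. For $x\le2$, $v$ is comparable to $t$, and the claim follows from $|s|\le Ct^2$ and $r\le Ct^3$.

\textit{Admissibility.} By construction $L1=B$, and $L^\circ B=\sum_jc_j^2(L_jb_j-b_j^2)=-S$. Eq.~\ref{eq:diff} and slow variation give
\[
|L_\kappa s-bs|\le Cx_+(|a|vt+v^2t)\le Cr,\qquad|L_\kappa r-br|\le Crt .
\]
Since $t_j\le R^{1/3}$, summing over the cells gives $|L^\circ S|\le CR$ and $|L^\circ R|\le CR^{4/3}$. This is Eq.~\ref{eq:adm1}.

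For $y\ne0$, the coefficient $\ell(x,y)$ vanishes unless $y$ moves a single coordinate $j$, by some $l$. In that case it is at most $x_jt_j$ times a fixed rapidly decreasing function of $l$. Such a move changes $B,S,R$ by at most $C(1+|l|)^C$ times $v_j$, $v_jt_j$ and $v_jt_j^2$, respectively. It changes $R$ by a factor of at most $C(1+|l|)^C$. Hence $m\le C(1+|l|)^Cv_jR^{-1/3}$, and
\[
\sum_y|\ell(x,y)|\,m^2\le CR^{-2/3}\sum_jx_jt_jv_j^2\le CR^{1/3}.
\]
This is Eq.~\ref{eq:adm2}.

\textit{Conclusion.} Extend both samples indefinitely, so that the counts are exactly independent Poisson variables. Apply Proposition \ref{prop:poisson} to each cell, conditionally on the others. A cell with $\lambda_j=0$ has $L_jf(N)=0$ and contributes nothing. By Eq.~\ref{eq:target},
\begin{equation}\label{eq:identity}
|\E Lf(N)-\nu\Delta\,\E f(N)|\le C\|f\|_\infty\sum_{j:\lambda_j>0}e^{-\lambda_j}.
\end{equation}
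Proposition \ref{prop:main} now applies. By the Chernoff bound, a Poisson variable with mean $(1-3\delta)n$ exceeds $(1-\delta)n$ with probability at most $e^{-\delta^2n}$. So the extended data are needed with probability at most $2e^{-\delta^2n}$. Averaging over the pilot completes the proof. \qed

\section{Proof of Theorem \ref{thm:power}}\label{app:power}

Since $n\ge\nu\ge M\lambda_*$, we have $\delta^2n\to\infty$ and may work with the extended samples. Suppose first that $\sigma\to\infty$.

\textit{The pilot.} Let $\hat p$ be the empirical distribution of the $n_0=\lfloor\delta n\rfloor$ pilot letters. Then
\[
\hat H_1-H(p)=-\sum_j(\hat p_j-p_j)\ln p_j-\sum_j\hat p_j\ln\frac{\hat p_j}{p_j}.
\]
The last sum lies between $0$ and $\sum_j(\hat p_j-p_j)^2/p_j$. So $\E|\hat H_1-H(p)|\le\sqrt{V(p)/n_0}+M/n_0$, and likewise for $q$. Put $\zeta_j=\ln(\lambda_j/\kappa_j)$. Then
\[
\sigma_0^2:=\sum_j\big(\lambda_j\zeta_j^2+\tfrac12\big)=\sigma^2+\nu(\hat H_1-H(p))^2+\nu(\hat H_2-H(q))^2 .
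\]
Therefore $\sigma_0^2/\sigma^2-1=O_P(1/(\delta\nu)+M/(\delta^2n))=o_P(1)$. From now on we condition on the pilot. Note that $|\zeta_j|\le\sigma_0/\sqrt{\lambda_*}$.

\textit{One cell.} Drop the index $j$ and put $\xi=(N-\lambda)/\sqrt\lambda$. Write
\[
a(N)=\zeta+\tilde a,\qquad b(N)=\lambda(\zeta-1)+\sqrt\lambda\,\zeta\xi+\tilde b,
\]
where $\tilde a=\Psi(\bar N)-\ln\lambda$ and $\tilde b=N\tilde a-N+\lambda$. On the event $|N-\lambda|\le\lambda/2$, use $\Psi(N)=\ln N-1/(2N)+O(N^{-2})$ and Taylor's formula. The complement has probability at most $2e^{-c\lambda}$. In every fixed $L^k$ norm we obtain
\[
\sqrt\lambda\,\tilde a=\xi+O(\lambda^{-1/2}),\qquad\tilde b=\tfrac12(\xi^2-1)+O(\lambda^{-1/2}).
\]
Recall that $\E\xi^3=\lambda^{-1/2}$ and $\E\xi^4=3+1/\lambda$. Together with Eq.~\ref{eq:s}, this yields
\begin{equation}\label{eq:moments}
\begin{split}
\mathrm{Var}\,b(N)&=\big(\lambda\zeta^2+\tfrac12\big)\big(1+O(\lambda^{-1/2})\big),\\
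\E\big|s(N)-(\sqrt\lambda\,\zeta+\xi)^2+\tfrac12\big|&\le C(1+\lambda\zeta^2)\lambda^{-1/2},\\
\E\,r(N)&\le C(1+\lambda\zeta^2)(1+|\zeta|).
\end{split}
\end{equation}

\textit{The statistics $S$ and $R$.} The sum $\sum_j[(\sqrt{\lambda_j}\zeta_j+\xi_j)^2-1/2]$ has mean $\sigma_0^2$ and variance $O(\sigma_0^2)$. Hence $S/\sigma_0^2\to1$ in probability. Also $\E R\le C\sigma_0^2(1+\sigma_0/\sqrt{\lambda_*})=o(\sigma_0^3)$. So $\eta\to0$ and $\tau\to0$ in probability. By Proposition \ref{prop:main}(i),
\begin{equation}\label{eq:close}
\Phi(Z)-\Phi(B/\sqrt S)\to0\quad\text{in probability}.
\end{equation}

\textit{The statistic $B$.} Eq.~\ref{eq:identity} with $f=1$ gives $|\E B-\nu\Delta|\le CMe^{-\lambda_*}\to0$. Call a cell large if $\lambda_j\zeta_j^2\ge\sigma_0$. There are at most $\sigma_0$ large cells, so their terms $\tilde b_j$ have total variance $O(\sigma_0)=o(\sigma_0^2)$. For their linear terms $c_j\zeta_j(N_j-\lambda_j)/\sigma_0$, the logarithm of the characteristic function at $t$ differs from its Gaussian counterpart by at most
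\[
|t|^3\sigma_0^{-3}\sum_j\lambda_j|\zeta_j|^3\le|t|^3\lambda_*^{-1/2}.
\]
For the other cells, the third absolute central moments of $b_j(N_j)$ sum to $O(\sigma_0^{5/2})=o(\sigma_0^3)$, which is Lyapunov's condition. With Eq.~\ref{eq:moments}, we conclude that $(B-\nu\Delta)/\sigma_0$ converges in law to $\mathcal N(0,1)$. Eq.~\ref{eq:close} now proves (a), and also (b) when $\sigma\to\infty$.

It remains to see that the assumption of (b) forces $\sigma\to\infty$. Suppose that $\sigma$ is bounded along a subsequence. Then $M$ and $\sum_j\nu p_j(\ln p_j+H(p))^2$ are bounded. Since $\lambda_*\to\infty$, all the numbers $\ln p_j+H(p)$ tend to zero, so $Mp_j\to1$. These numbers are then $O(\nu^{-1/2})$, which gives $Mp_j=1+O(\nu^{-1/2})$ and $\ln M-H(p)=O(1/\nu)$. The same holds for $q$. Thus $\nu\Delta$ is bounded, a contradiction. \qed

\section{Proof of Theorem \ref{thm:no}}\label{app:no}

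The rejection probability minus $\alpha$ is a polynomial $P(p,q)$. Fix a positive $q$ with $H(q)<\ln(M-1)$. Choose a positive distribution $p'$ on $M-1$ letters with $H(p')=H(q)$. As $p'$ is not uniform, the derivative $h$ of $H$ at $p'$ is nonzero for a nonempty open set of directions $v$ tangent to the simplex. For such a $v$, put
\[
p(s,t)=\big((1-t)(p'+sv),\,t\big).
\]
Its entropy is $(1-t)H(p'+sv)-t\ln t-(1-t)\ln(1-t)$. By the inverse function theorem, the equation $H(p(s,t))=H(q)$ has a solution $s(t)\sim h^{-1}t\ln t$ as $t\downarrow0$.

The polynomial $(s,t)\mapsto P(p(s,t),q)$ vanishes along this curve. On the curve, the monomial $s^it^j$ has the order $t^{i+j}|\ln t|^i$, and these orders are pairwise different. So all coefficients of the polynomial are zero. As $v,s,t$ vary, the points $p(s,t)$ cover an open subset of the simplex. Hence $P(\cdot,q)=0$. This holds for an open set of $q$, so $P=0$. \qed

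\section{Proof of Theorem \ref{thm:markov}}\label{app:markov}

In this appendix the constants may depend on $A,d,\beta$ and $g$. By compactness there is $\varrho\in(0,\beta]$ such that, for every $\theta^0\in\Theta_\beta$,
\[
G(\theta^0+h)=\sum_\alpha G_\alpha h^\alpha\quad\text{for }|h|_\infty\le\varrho/2,\qquad|G_\alpha|\le C\varrho^{-|\alpha|},
\]
where $\alpha$ runs over multi-indices.

\textit{Reduction to Poisson counts.} The chains with parameters in $\Theta_\beta$ satisfy a common Doeblin condition. By Hoeffding's inequality for such chains \cite{GO}, the frequency of a context or a transition over $n'$ steps deviates from its stationary value by more than $t$ with probability at most $Ce^{-cn't^2}$, from any initial state.

Let $\theta^0$ be the point of $\Theta_\beta$ nearest to the empirical transition probabilities of the first $\lfloor\delta n\rfloor$ steps, with unvisited rows taken uniform. Put $\pi^0=\pi(\theta^0)$. With probability at least $1-Ce^{-c\delta^3n}$,
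\[
|\theta^0-\theta|_\infty\le\varrho/16,\qquad|\pi_s^0/\pi_s-1|\le\delta/2\quad\text{for all }s .
\]
We condition on a pilot with these properties. Continue the chains indefinitely. After the pilot, the letters that follow successive visits to $s$ are i.i.d.\ with law $\theta_{s\cdot}$, independently for different $s$. For each $s$, read an independent Poisson number of them, with mean $\nu\pi_s^0$. For $j=(s,a)$ write $\pi_j^0=\pi_s^0$. The resulting counts $N_j$ are independent Poisson variables with means $\nu\pi_j^0\theta_j$.

Except with probability $Ce^{-c\delta^2n}$, we need at most $(1-2\delta)n\pi_s$ letters for each $s$, and at least that many are observed. If the data run out, we return an independent standard normal score. We write $x=x(N)$ for the vector with entries $x_j=N_j/(\nu\pi_j^0)$.

\textit{The operator.} Fix a smooth compactly supported function $\psi$ with $|\psi|\le\varrho/4$ and $\psi(t)=t$ for $|t|\le\varrho/8$. Put $h_j=\psi(x_j-\theta_j^0)$.

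Let $\Pi$ be the convolution on $\mathbb Z$ with multiplier $\chi(\omega/\omega_0)$, where $0<\omega_0\le1$. Its coefficients are $\omega_0\check\chi(\omega_0l)$ for a Schwartz function $\check\chi$, so $\nabla\Pi$ has norm at most $C\omega_0$ on bounded functions. Fix $\omega_0$ so that this norm is at most $\varrho/4$. With $\mathbf 1_j$ the $j$-th unit vector, define
\[
Y_jf(N)=h_j\,f(N-\mathbf 1_j)-\theta_j^0\,\nabla_j\Pi_jf(N).
\]
These operators commute and have norm at most $\varrho/2$.

Replacing $h_j$ by $x_j-\theta_j^0$ changes $\E Y_jf(N)$ by at most $Ce^{-cn}\|f\|_\infty$, by the Poisson tail bound. Replacing $\Pi_j$ by the identity has the same cost. This follows from Eq.~\ref{eq:wiener} applied to $(1-\chi(\omega/\omega_0))\exp(\lambda(e^{\ii\omega}-1))$, with $\lambda\ge cn$. Since $\E[x_jf(N-\mathbf 1_j)]=\theta_j\E f(N)$, we get
\[
|\E Y_jf(N)-(\theta_j-\theta_j^0)\E f(N)|\le Ce^{-cn}\|f\|_\infty .
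\]
By iteration, the error for $Y^\alpha=\prod_jY_j^{\alpha_j}$ is at most $C|\alpha|(\varrho/2)^{|\alpha|}e^{-cn}\|f\|_\infty$. Define
\[
L=\nu\sum_\alpha G_\alpha Y^\alpha\quad\text{on }\Omega=\{N:|x-\theta^0|_\infty\le\varrho/8\},
\]
and $L=0$ outside $\Omega$. The series has norm at most $Cn$, and $\Prob(N\notin\Omega)\le Ce^{-cn}$. Therefore
\begin{equation}\label{eq:identity2}
|\E Lf(N)-\nu g(\theta)\E f(N)|\le Ce^{-cn}\|f\|_\infty .
\end{equation}

\textit{The kernel of $L$.} We claim that for $N\in\Omega$ and each fixed $k$,
\begin{equation}\label{eq:kernel}
\begin{gathered}
\sum_y|\ell(N,y)|(1+|y|)^k\le C_kn,\\
\sum_y\ell(N,y)=\nu G(x)+O(1),\qquad\sum_y\ell(N,y)y_j=-\nu x_j\partial_jG(x)+O(1).
\end{gathered}
\end{equation}
The coefficient of a step $l$ in $Y_j$ is bounded by a fixed rapidly decreasing sequence $\bar k_l$, with $\sum_l\bar k_l\le\varrho/2$ and $\bar k_{-1}\ge\varrho/4$. Expand $Y^\alpha$ as a sum over sequences of $|\alpha|$ steps $l_1,l_2,\dots$. The sum of the products $\prod_i\bar k_{l_i}$, weighted by $(1+\sum_i|l_i|)^k$, is at most $C_k(1+|\alpha|)^{k+1}(\varrho/2)^{|\alpha|}$. This is summable against $|G_\alpha|$, which proves the first bound.

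Next, freeze every $h_j$ at its value at the starting point $N$. Along a sequence of steps, $h_j$ moves by at most $C\sum_i|l_i|/n$. So the product of the coefficients changes by at most $Cn^{-1}|\alpha|\sum_i|l_i|\prod_i\bar k_{l_i}$. Freezing thus changes the other two sums in Eq.~\ref{eq:kernel} by $O(1)$. The frozen $Y_j$ is a convolution with total mass $h_j$ and first moment $-(h_j+\theta_j^0)=-x_j$. Hence the frozen $Y^\alpha$ has total mass $h^\alpha$ and first moment $-x_j\,\partial h^\alpha/\partial h_j$ in direction $j$. Summing over $\alpha$ proves the claim.

\textit{Admissibility.} For all $x$, put
\[
\tilde G(x)=G(\theta^0+h),\qquad Q(x)=\sum_j\frac{\theta_j^0+h_j}{\pi_j^0}\big(\partial_j\tilde G(x)\big)^2 .
\]
Both functions are bounded and have bounded first and second derivatives. The function $\sqrt Q$ is Lipschitz, and the gradients of $\tilde G$ and $Q$ are $O(\sqrt Q)$. On $\Omega$, $\tilde G$ and its gradient agree with those of $G$. Define
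\[
B=\nu\tilde G(x),\qquad S=\nu Q(x)+\sqrt{1+B^2},\qquad R=1+\nu Q(x).
\]
Let $T$ be $\tilde G$ or $Q$. A move of $N$ by $y$ changes $\nu T$ by $\sum_jy_j\partial_jT/\pi_j^0+O(|y|^2/n)$. So Eq.~\ref{eq:kernel} gives, on $\Omega$,
\[
L1=B+O(1),\qquad L^\circ B=-\nu Q+O(1),\qquad L^\circ R=O(R).
\]
The same expansion shows that a move by $y\ne0$ changes each of $B,S,R$ by at most $C|y|^2\sqrt{R/n}$. The function $\sqrt{1+B^2}$ has first and second derivatives in $B$ bounded by $1$. Hence $|L^\circ\sqrt{1+B^2}|\le|L^\circ B|+CR$, and $L^\circ S=O(R)$. Also $|L^\circ B+S|\le C+|B|$. This proves Eq.~\ref{eq:adm1}.

Since $\sqrt Q$ is Lipschitz, a move by $y$ changes $R$ by a factor of at most $C|y|^2$. Thus $m\le C|y|^4R^{1/6}n^{-1/2}$, and Eq.~\ref{eq:adm2} follows from Eq.~\ref{eq:kernel} with $k=8$. Proposition \ref{prop:main} and Eq.~\ref{eq:identity2} now give (a), after adding the probabilities of the excluded events.

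\textit{Power.} If $\delta^3n\to\infty$, the excluded events have vanishing probability and $\pi_s^0/\pi_s\to1$ in probability. So $Q(\theta)=V_g(1+o_P(1))$. Since $x-\theta=O_P(n^{-1/2})$,
\[
B=\nu g+\nu\sum_j\partial_jG(\theta)(x_j-\theta_j)+O_P(1),\qquad\sqrt{\nu Q(x)}=\sqrt{\nu Q(\theta)}+O_P(1).
\]
Given the pilot, the linear term has variance $\nu Q(\theta)$. It combines a fixed number of independent Poisson variables whose means tend to infinity, so it is asymptotically normal after standardization.

In the first case of (b), it follows that $S/(\nu V_g)\to1$ in probability and that $B/\sqrt S$ converges in law to $\mathcal N(\mu,1)$. In the second case, $B/(\nu g)\to1$ in probability and $S=O_P(1+\nu V_g+\nu|g|)$, so $\mathrm{sign}(g)B/\sqrt S\to\infty$ in probability. In both cases $S\to\infty$ in probability, because $S\ge\max(R,|B|)$. Hence $\eta\le S^{-1/6}\to0$ and $\tau\to0$. Proposition \ref{prop:main}(i) transfers both conclusions to $Z$. \qed

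\end{appendices}

\end{document}
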